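\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pd}{p_{data}}

\title{No Best of Both Worlds: If One-Way Functions Exist, Some Samplable Data
Admit No Realistic Model with a Tight, Tractable ELBO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Introspective variational autoencoders use their own evidence lower bound (ELBO) as a
discriminator, in the hope of obtaining realistic samples and accurate inference from one
model. The analysis of Soft-IntroVAE supports this hope for networks of unlimited capacity.
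We show that it fails in the worst case for networks of polynomial size. Assuming one-way
functions secure against polynomial-size circuits, we construct, for every $\epsilon>0$, an
efficiently samplable distribution on $n$ bits and a single polynomial-time discriminator
that queries the ELBO of the model under test. For every model whose ELBO can be evaluated in
polynomial size, the discriminator accepts almost all real samples. It rejects almost all
generated samples on which the ELBO is within $n^{1-\epsilon}$ bits of the log-likelihood. The
result holds for any tractable lower bound on the log-likelihood. In this generality the
assumption is necessary, and $n^{1-\epsilon}$ cannot be replaced by a linear function of $n$.
Finally, we study the dimension-normalized Soft-IntroVAE game on these data, with
polynomial-size players and a small decoder noise. Equilibria with vanishing error exist. In
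every one of them, the encoder is nearly disjoint from the true posterior on almost all
generated samples.
\end{abstract}

\section{Introduction}

Adversarial training~\cite{gan} and variational inference~\cite{vae} ask different things of a
generative model. A GAN should produce samples that no discriminator can tell from the data. A
VAE should come with an encoder that approximates its posterior, so that its ELBO is a good
estimate of its log-likelihood. A long line of hybrid models has tried to meet both
requirements at once~\cite{vaegan,bigan,age,intro,soft}.

Introspective VAEs~\cite{intro} are an economical hybrid, in which the encoder also does the
work of the discriminator. In the Soft-IntroVAE (S-IntroVAE) of Daniel and Tamar~\cite{soft},
real and generated samples are compared through the ELBO itself. Daniel and Tamar proved that,
under a closeness condition, this game has an equilibrium whose encoder is the exact posterior.
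They concluded that discrimination need not damage inference.

That analysis lets each player choose an arbitrary distribution, and in such a setting inference
is free. The practical question concerns networks of bounded size. Suppose that the data come
from a small generator, so that a perfect GAN exists. \emph{Is there always a polynomially
larger model whose samples look real and whose ELBO is tight?}

The familiar hardness examples do not settle this. A pseudorandom generator has no efficient
encoder, but nothing obliges us to use it as the decoder. The uniform distribution looks just as
real, and its likelihood is trivial to compute. A fixed discriminator cannot settle the question
either, since a larger model can fool it by memorizing samples~\cite{arora}. A negative answer
has to cover every decoder, and the discriminator has to gain strength as the model grows.
Introspection provides exactly such a discriminator.

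We show that, if one-way functions exist, the answer is negative. On the data that we construct,
queries to any tractable ELBO can be turned into a description of a real sample that is much
shorter than that ELBO predicts. The samples of a model with a tight ELBO almost never have such
descriptions. A larger model therefore gains nothing, because the discriminator inherits the
added capacity.

Our contributions are the following. (1) Assuming one-way functions, we give a samplable
distribution and one polynomial-time introspective discriminator that can be fooled by a
polynomial-size model only at the price of an inference gap of $n^{1-\epsilon}$ bits on its own
samples. (2) We show that this statement is equivalent to the existence of one-way functions.
(3) We show that, for general tractable likelihood bounds, the gap cannot be raised to
$\Omega(n)$. (4) Under the same assumption and on the same data, we prove that the normalized
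S-IntroVAE game between polynomial-size players has equilibria with vanishing error, and that
inference fails in all of them.

\section{Related Work}

Theoretical work on our question either describes the equilibria of encoder--decoder games or
proves that some modeling task is computationally hard. The analyses of IntroVAE~\cite{intro}
and S-IntroVAE~\cite{soft} are of the first kind. Athanasiadis et al.~\cite{prior} corrected the
closeness condition of~\cite{soft} outside the support of the data, computed the best response
of the encoder, and added a learned prior. All three analyses are non-parametric.

Among results of the second kind, it is classical that a samplable distribution need not have
computable probabilities~\cite{bcgl,kearns}. Pareek and Risteski~\cite{pareek} gave a fixed
generator that has no small encoder. Recent work uses cryptography to study time-bounded
likelihood~\cite{finzi} and autoregressive generation~\cite{mazor,arnon}. Our setting leaves both
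the decoder and the architecture free, and only asks that samples be computationally
indistinguishable from the data. This is much weaker than statistical closeness~\cite{chen}.

Two lines of work are closest to ours. The first is invertible sampling~\cite{ikos} and the
related pseudorandom encodings~\cite{acijs}. There too a sampler may be replaced by an
indistinguishable one that is easier to invert. The impossibility result of Ishai et
al.~\cite{ikos} for this notion concerns samplers with an input, and assumes extractable one-way
functions and non-interactive zero knowledge (NIZK). Unlike ours, it covers inverters without a
computable density. Related separations between pseudoentropy and compressibility were proved
with an oracle~\cite{wee} and with a shared random string~\cite{hlr}.

The second is outcome indistinguishability. Dwork et al.~\cite{oi} let a distinguisher query the
binary predictor that it tests. They obtained polynomial lower bounds for samplable data from the
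hardness of counting cliques, and super-polynomial ones for data that are not efficiently
samplable from $\mathsf{BPP}\ne\mathsf{PSPACE}$. We take from them the idea of a ladder of
problems, in which the model's competence on one level is used to check the next. Our models are
never asked to output a solution, and they reveal one number per sample that may be off by
$n^{1-\epsilon}$ bits. Most of our proof is about extracting solutions from this number. On the
empirical side, DetectGPT~\cite{detect} detects generated text by querying the model's likelihood
on perturbed inputs. Table~\ref{tab:comp} compares the lower bounds.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
Work & (a) Models ruled out & (b) Fit to the data & (c) Assumption\\
\midrule
\cite{pareek} & encoders for one fixed decoder & exact & one-wayness\\
\cite{ikos} & invertible samplers with inputs & indistinguishable &
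extractable one-way functions, NIZK\\
\cite{oi} & binary predictors & indistinguishable &
clique counting, or $\mathsf{BPP}\ne\mathsf{PSPACE}$\\
\textbf{Ours} & tractable bounds with gap $n^{1-\epsilon}$ & indistinguishable &
one-way functions (necessary)\\
\bottomrule
\end{tabular}
\caption{Lower bounds, compared by (a) the models they cover, (b) the fit demanded of the model,
and (c) the hardness assumption.}
\label{tab:comp}
\end{table}

\section{Background}\label{sec:background}

Logarithms are in base $2$, $H$ is Shannon entropy and $TV$ is total variation distance. A
\emph{data generator} is a polynomial-time algorithm $G$ that maps a size parameter $1^\lambda$
and fair coins to a sample $x\in\{0,1\}^n$, where $n=n(\lambda)\ge\lambda$. Its output
distribution is $\pd$. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$.

\paragraph{Evidence lower bound (ELBO)}
A VAE has a prior $p(z)$, a decoder $p_d(x|z)$ and an encoder $q(z|x)$. It generates samples from
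$p_d(x)=\E_{p(z)}[p_d(x|z)]$. Its log importance weight and its ELBO are
\[
I(x,z)=\log\frac{p(z)\,p_d(x|z)}{q(z|x)},\qquad W(x)=\E_{q(z|x)}[I(x,z)].
\]
The \emph{inference gap} is
\begin{equation}\label{eq:gap}
\Delta(x)=\log p_d(x)-W(x)=KL\big(q(z|x)\,\|\,p_d(z|x)\big)\ge0 .
\end{equation}

\paragraph{Tractable models}
We will only use the fact that $W$ is a lower bound. A \emph{model} is therefore any pair
$(p_d,W)$, where $p_d$ is a distribution on $\{0,1\}^n$ and $W\le\log p_d$ everywhere. Its gap is
$\Delta=\log p_d-W$ on the support of $p_d$. An \emph{evaluator} for the model is a Boolean
circuit $S$, with integer outputs in $[-2n,0]$, such that
\begin{equation}\label{eq:eval}
\big|S(x)-\max\{W(x),-2n\}\big|\le1\qquad\text{for all }x .
\end{equation}
Suppose that a Monte Carlo estimator of $W(x)$ has error at most $1/2$ with probability $2/3$,
for every $x$. It yields an evaluator: take the median of $O(n)$ runs, fix coins that work for
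all $2^n$ inputs, clip and round. The definition thus covers VAEs, hierarchical VAEs and
diffusion models whenever their ELBO can be estimated. It also covers autoregressive and
energy-based models, with $\Delta=0$, since a normalizing constant can be built into $S$. We do
not require an efficient sampler for $p_d$, and we do not restrict how the model was trained.

\paragraph{Soft-IntroVAE}
Let $w=W/n$. For constants $\alpha,\gamma>0$, the encoder and the decoder respectively maximize
\begin{equation}\label{eq:game}
L_q=\E_{\pd}[w]-\frac1\alpha\E_{p_d}\big[e^{\alpha w}\big],\qquad
L_d=\E_{\pd}[w]+\gamma\,\E_{p_d}[w].
\end{equation}
This is the game analyzed in~\cite{soft}, with the ELBO divided by the input dimension as in
their implementation. We omit the other loss weights of that implementation.

\section{The Limits of Introspection}

In this section we state our results, first for arbitrary tractable models and then for the
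game~\eqref{eq:game}. Section~\ref{sec:construction} describes the data and the discriminator.
Complete proofs are in the appendix.

\subsection{Analysis}

We make one assumption.

\begin{assumption}\label{ass:owf}
One-way functions exist. That is, some polynomial-time function is inverted on a random input
with only negligible probability by every polynomial-size circuit family.
\end{assumption}

We write $T^S$ for an algorithm $T$ that may query $S$ on inputs of its choice. Our main result
is the following.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:owf} hold and let $\epsilon\in(0,1)$. There are a data generator $G$ and
a probabilistic polynomial-time algorithm $T$ with the following property. For every $c$ and all
sufficiently large $\lambda$, every model with an evaluator $S$ of size at most $n^c$ satisfies
\begin{align}
\Pr_{x\sim\pd}\big[T^S\text{ accepts }x\big]&\ge1-1/n,\label{eq:real}\\
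\Pr_{x\sim p_d}\big[T^S\text{ accepts }x\text{ and }\Delta(x)\le n^{1-\epsilon}\big]
&\le2^{-n^{1-\epsilon}}.\label{eq:fake}
\end{align}
Moreover, \eqref{eq:fake} holds for every outcome of the coins of $T$.
\end{theorem}

Note the order of the quantifiers. The data, the discriminator and its running time are fixed
before $c$, so the model may be far larger than both $G$ and $T$. Each requirement is easy to
meet alone: $G$ has perfect samples, and the uniform model has no gap. Yet if a model fools $T$
on even one percent of its samples, then nearly all of those samples have a gap above
$n^{1-\epsilon}$.

A large KL divergence can be caused by a rare event, so one may hope that the encoder is still
right most of the time. The next result excludes this. We say that a randomized circuit
\emph{samples the weights} of a VAE if, for every $x$, its output can be coupled with $I(x,z)$,
$z\sim q(z|x)$, so that the two differ by at most $1$ except with probability $2^{-n}$.

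\begin{corollary}\label{cor:tv}
Let Assumption~\ref{ass:owf} hold, and take $G$ and $T$ from Theorem~\ref{thm:main}. Fix $c>0$.
For all sufficiently large $\lambda$ and every VAE whose weights are sampled by a circuit of size
$n^c$, there is a polynomial-size circuit $S$ that satisfies~\eqref{eq:real} and, for every
outcome of the coins of $T$,
\[
\Pr_{x\sim p_d}\Big[T^S\text{ accepts }x\text{ and }
TV\big(q(z|x),p_d(z|x)\big)\le1-n^{-c}\Big]\le2^{-n^{1-\epsilon}}.
\]
\end{corollary}

We next show that Theorem~\ref{thm:main} is sharp in two respects. First, its conclusion implies
its assumption. This direction is a standard use of distributional inversion; see~\cite{mazor}
for a related statement.

\begin{proposition}\label{prp:converse}
If Assumption~\ref{ass:owf} fails, then for every data generator there are polynomial-size
autoregressive models, with $\Delta=0$, such that $TV(p_d,\pd)\le1/4$ for infinitely many
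$\lambda$. Hence, for each $\epsilon$, the conclusion of Theorem~\ref{thm:main} is equivalent to
Assumption~\ref{ass:owf}.
\end{proposition}

Second, no data distribution forces a linear gap on all tractable models.

\begin{proposition}\label{prp:sharp}
For all $\sigma\in(0,1)$ and $c\ge1$ there is a constant $C$ such that the following holds for
all large $n$. Every distribution $\pd$ on $\{0,1\}^n$ has a model with an evaluator $S$ of size
$|S|\le n^C$, such that $\E_{p_d}[\Delta]\le\sigma n$ and no circuit of size $(n|S|)^c$
distinguishes $p_d$ from $\pd$ with advantage above $n^{-c}$.
\end{proposition}

Apply this with $\sigma^2$ in place of $\sigma$, and use Markov's inequality. It follows that the
event $\Delta\le n^{1-\epsilon}$ in~\eqref{eq:fake} cannot be widened to $\Delta\le\sigma n$ for
any constant $\sigma$. We do not claim that this model has an efficient sampler.

\subsection{Equilibria of Soft-IntroVAE}\label{sec:game}

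We now specify efficient players for~\eqref{eq:game}. The prior is a sequence of fair bits, of
which each player uses finitely many. The encoder draws its bits one at a time, with rational
conditional probabilities that a circuit computes from $x$ and the earlier bits. All other latent
bits stay fair. The decoder draws the bits of $x$ given $z$ in the same way, which defines a
distribution $\bar p_d(x|z)$. A small noise keeps the ELBO finite:
\[
p_d(x|z)=(1-1/n)\,\bar p_d(x|z)+2^{-n}/n .
\]
Following~\cite{dhr}, a pair of polynomial-size strategies is a \emph{computational
$\eta$-equilibrium} if every polynomial-size deviation gains at most $\eta=\eta(\lambda)$ for all
large $\lambda$. A deviation may be polynomially larger than the strategy that it replaces.

\begin{theorem}\label{thm:game}
Let Assumption~\ref{ass:owf} hold, fix $\alpha,\gamma>0$ and $\epsilon\in(0,1)$, and consider the
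game~\eqref{eq:game} on the data of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If $q$ and $\bar p_d$ may be arbitrary distributions, there is an $o(1)$-equilibrium
whose encoder is the exact posterior.
\item[(b)] There is a computational $O(\log n/n)$-equilibrium.
\item[(c)] There is a constant $C=C(\alpha,\gamma)$ such that every computational
$\eta$-equilibrium satisfies, for all large $\lambda$,
\[
\Pr_{x\sim p_d}\Big[\Delta(x)>n^{1-\epsilon}\text{ and }
TV\big(q(z|x),p_d(z|x)\big)>1-\tfrac1n\Big]\ge1-C\big(\eta+\tfrac1n\big).
\]
\end{enumerate}
\end{theorem}

It is instructive to compare this with~\cite{soft}. Part~(a) agrees with their conclusion that
unrestricted players can keep exact inference. Parts~(b) and~(c) show that efficient players, on
the same data and with the same losses, have equilibria only where inference has been given up.
This holds for all positive $\alpha$ and $\gamma$, so a smaller constant weight on the generated
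samples does not help.

\section{Construction}\label{sec:construction}

In this section we define $G$ and $T$. Let $J$ be the least power of two with $J\ge\lambda$, and
set
\[
m=J^3,\qquad a=\max\{4,\lceil2/\epsilon\rceil\},\qquad b=\lambda^a .
\]
Let $g:\F_2^\lambda\to\{0,1\}^b$ be a pseudorandom generator secure against polynomial-size
circuits. It exists under Assumption~\ref{ass:owf}~\cite{hill}.

\paragraph{Data}
Draw a seed $s\in\F_2^\lambda$, a level $j\in\{0,\dots,J-1\}$ and a matrix
$R\in\F_2^{j\times\lambda}$, all uniformly. The resulting \emph{block} is
\[
(j,R,v,y)=(j,\ R,\ Rs,\ g(s)).
\]
It consists of a long pseudorandom string and $j$ random parities of its seed. The header
$(j,R,v)$ is padded to a fixed length $\ell=O(\lambda^2)$. Let $P$ be the law of a block. A data
sample is a sequence of $m$ independent blocks, so $\pd=P^m$ and $n=m(\ell+b)$. We also set
\[
\delta=\frac1{16n^2},\qquad\zeta=\frac{\delta}{8m},\qquad
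\kappa=\lceil n/\lambda^2\rceil,\qquad
\Lambda(k)=(m-k)b+m(\ell+\lambda+1).
\]
Since $n^\epsilon\ge\lambda^2$, we have $\kappa\ge n^{1-\epsilon}$. A sample can be written with
$\Lambda(k)$ bits once seeds are known for $k$ of its blocks.

\paragraph{Probes}
Let $A\subseteq\{0,1\}^n$, which will be a set of samples with high ELBO. Fixing all blocks but
one turns the indicator of $A$ into a Boolean function $f$ of one block. We call $f$ a
\emph{probe}. Its \emph{sensitivity} at the pair $(s,j)$ is
\[
\beta_f(s,j)=\E_R\,f(j,R,Rs,g(s))-\E_{R,v}\,f(j,R,v,g(s)),
\]
where $R$ and $v$ are uniform. To estimate it, we draw $8\lambda/\zeta^2$ pairs $(R,v)$ for each
level and store them with the probe. The empirical average $\hat\beta_f(s,j)$ can then be
computed at any $(s,j)$ in polynomial time, given queries to $A$.

Let $\M$ be a set of \emph{marked} pairs $(s,j)$. Its \emph{mass} is the probability that a
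uniform pair is marked. The distribution $Q_\M$ draws a block as $P$ does, but replaces $v$ by
uniform bits when $(s,j)\notin\M$.

\begin{algorithm}[t]
\caption{The introspective discriminator $T^S(x)$}\label{alg:test}
\begin{algorithmic}[1]
\State $\tau\gets$ the largest value of $S$ on $4n$ fresh samples from $G$
\State $A\gets\{x':S(x')\ge\tau\}$, \quad $\M\gets\emptyset$
\Comment{Both sets are stored implicitly}
\For{$8n/\zeta$ rounds}
\State Draw a uniform position $i\in\{1,\dots,m\}$
\State Draw the blocks before $i$ from $P$ and those after $i$ from $Q_\M$, independently
\State Store the resulting probe $f$ and the samples that define $\hat\beta_f$
\State Add to $\M$ all $(s,j)$ with $j\ge1$ and $\hat\beta_f(s,j)\ge2\zeta$
\EndFor
\State Run \textsc{Solve} on each block of $x$ with each stored probe
\Comment{Lemma~\ref{lem:solve}}
\State $k\gets$ the number of blocks for which some $s'$ with $g(s')=y$ was found
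\State Accept if and only if $S(x)\le-\Lambda(k)-2\kappa-1$
\end{algorithmic}
\end{algorithm}

\paragraph{Discriminator}
Algorithm~\ref{alg:test} gives the pseudo-code. Membership in $\M$ is decided by evaluating the
stored estimates, so the running time is a fixed polynomial in $n$.

The algorithm rests on a one-level advantage. Suppose that the loop marks a mass $\rho$ of pairs,
after which $A$ no longer notices when the other parities are scrambled. Without its parities a
block looks random. The ELBO of a real sample is then at most about $-(1-\rho)mb$. On the other
hand, a probe that is sensitive to $j+1$ parities of a seed lets us recover a seed from only $j$
parities. We therefore solve a fraction of about $\rho+1/J$ of the blocks, and our description
beats the ELBO by about $mb/J$ bits.

\section{Conclusion}

We showed that, if one-way functions exist, some samplable data have no polynomial-size model
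with both realistic samples and a tight ELBO. The evidence against a model comes from its own
ELBO. In the S-IntroVAE game on these data, the encoder can act on this evidence, and accurate
inference is lost at every equilibrium with vanishing error.

These are worst-case results. The data are constructed, the gap is measured on generated samples,
and the discriminator is far from practical. Encoders without a computable density, such as those
of BiGAN~\cite{bigan}, are not covered. We leave open whether one-way functions alone force a
linear gap on models that must also sample efficiently. It would also be interesting to learn
whether probes of a trained ELBO reveal a similar ladder in natural data.

\appendix
\section{Appendix: Theoretical Results}

Throughout, $\lambda$ is sufficiently large. Besides Hoeffding's inequality, the
Dvoretzky--Kiefer--Wolfowitz (DKW) inequality and the minimax theorem, we use three published
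results.

\paragraph{Goldreich--Levin~\cite{gl}}
Given $\xi>0$ and query access to $\varphi:\F_2^\lambda\to\{-1,0,1\}$, a randomized algorithm
outputs a list in time $\mathrm{poly}(\lambda,1/\xi)$. With probability at least $1/2$, the list
contains every $s$ for which
$\hat\varphi(s)=\E_r[\varphi(r)(-1)^{\langle r,s\rangle}]\ge\xi$. (The usual statement is for
$\pm1$-valued functions, and $\varphi$ is the average of two of them.)

\paragraph{Dense model theorem~\cite{rttv}}
Let $g$ be a pseudorandom generator as above. For every $c$ and all large $\lambda$ the following
holds. Suppose that $D\le n^c$ and $\Pr[Y=y]\le D\Pr_s[g(s)=y]$ for all $y$. Then there is a
$Y'$ with $\Pr[Y'=y]\le2D\cdot2^{-b}$ for all $y$, such that no circuit of size $n^c$
distinguishes $Y$ from $Y'$ with advantage above $n^{-c}$.

\paragraph{Distributional inversion~\cite{il}}
Suppose that Assumption~\ref{ass:owf} fails. Let $F_\lambda$ be a polynomial-time function of a
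uniform string $u$ of polynomial length, and fix $c$. There are polynomial-size randomized
circuits $\mathrm{Inv}_\lambda$ such that, for infinitely many $\lambda$, the pairs
$(u,F_\lambda(u))$ and $(\mathrm{Inv}_\lambda(F_\lambda(u)),F_\lambda(u))$ are within
$\lambda^{-c}$ in total variation.

\subsection{Proof of Theorem~\ref{thm:main}}

We first turn sensitivity at one level into seed recovery at the next harder level.

\begin{lemma}\label{lem:solve}
There is a probabilistic polynomial-time algorithm \textsc{Solve}, with query access to a Boolean
function $f$ on blocks, that has the following property. Fix $(s,j)$, and suppose that either
$j=J-1$, or $j<J-1$ and $\beta_f(s,j+1)\ge\zeta$. Then on input $(j,R,Rs,g(s))$ it finds an $s'$
with $g(s')=g(s)$, with probability at least $1-\zeta$ over $R$ and its coins.
\end{lemma}

\begin{proof}
Put $j'=j+1$, $y=g(s)$ and $\mu=\zeta/(2J)$.

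\emph{A weak solver at level $j'$.} Its input is $(j',X,Xs,y)$, with $X$ uniform in
$\F_2^{j'\times\lambda}$. We show how to succeed with probability at least $\mu$. If $j'=J$, then
$X$ has rank $\lambda$ with probability at least $1/4$, and Gaussian elimination finds $s$.

Suppose that $j'<J$. Let $\pi_t$ be the mean of $f(j',X,v,y)$ when the first $t$ entries of $v$
agree with $Xs$ and the others are uniform. Then $\pi_{j'}-\pi_0=\beta_f(s,j')\ge\zeta$, so
$\pi_t-\pi_{t-1}\ge\zeta/J$ for some $t$. The solver tries every $t\in\{1,\dots,j'\}$. It keeps
the first $t-1$ entries of $Xs$, and fixes the entries after the $t$-th to random bits. For
$r\in\F_2^\lambda$ and a bit $e$, let $f_e(r)$ be the value of $f$ when row $t$ of $X$ is
replaced by $r$ and entry $t$ is set to $e$. Let $\varphi=f_0-f_1$. For every $r$,
\[
f_{\langle r,s\rangle}(r)-\tfrac12\big(f_0(r)+f_1(r)\big)
=\tfrac12\varphi(r)(-1)^{\langle r,s\rangle}.
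\]
Taking expectations gives $\pi_t-\pi_{t-1}=\frac12\E[\hat\varphi(s)]$. For the good $t$ we thus
have $\E[\hat\varphi(s)]\ge2\zeta/J$. Since $\hat\varphi(s)\le1$, it follows that
$\hat\varphi(s)\ge\zeta/J$ with probability at least $\zeta/J$. The solver runs Goldreich--Levin
with $\xi=\zeta/J$ and checks each candidate against $y$. It succeeds with probability at least
$\mu$.

\emph{Amplification from level $j$.} Let $h=\lceil\log(8/(\zeta\mu^2))\rceil$. \textsc{Solve}
appends a uniform row to $R$, which gives a uniform $X$, and draws a uniform
$\Gamma\in\F_2^{h\times\lambda}$. It enumerates all $2^{h+1}=\mathrm{poly}(n)$ values of the
missing entry of $Xs$ and of $\Gamma s$. For each guess it draws $\lceil2\lambda/\mu\rceil$
uniform matrices $B\in\F_2^{j'\times h}$. For each $B$ it runs the weak solver on the matrix
$X+B\Gamma$, with parities $Xs+B\Gamma s$ computed from the guess. It suffices to analyze the
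correct guess.

Let $\theta(X)\in[0,1]$ be the success probability of the weak solver on $(j',X,Xs,y)$. Its mean
satisfies $\bar\theta\ge\mu$. Put $Z=\E_B[\theta(X+B\Gamma)]$, a function of $(X,\Gamma)$. We
bound its variance by the eigenvalue computation for the short code graph~\cite{short}. Expand
$\theta$ in the characters $\chi_C(X)=(-1)^{\mathrm{tr}(CX^\top)}$. Since
$\E_B[\chi_C(B\Gamma)]=\mathbf 1[C\Gamma^\top=0]$,
\[
Z-\bar\theta=\sum_{C\ne0}\hat\theta(C)\,\chi_C(X)\,\mathbf 1[C\Gamma^\top=0],\qquad
\E\big[(Z-\bar\theta)^2\big]=\sum_{C\ne0}\hat\theta(C)^2\,2^{-h\,\mathrm{rank}(C)}\le2^{-h}.
\]
By Chebyshev's inequality, $\Pr[Z<\mu/2]\le4\cdot2^{-h}/\mu^2\le\zeta/2$. When $Z\ge\mu/2$, all
the runs fail with probability at most $(1-\mu/2)^{2\lambda/\mu}\le e^{-\lambda}\le\zeta/2$.
\end{proof}

We next show that the loop finds the pairs that matter to $A$. Call a round \emph{accurate} if
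its probe satisfies $|\hat\beta_f-\beta_f|\le\zeta$ at all pairs. Call it \emph{stable} if the
set $\M$ at the start of the round satisfies $Q_\M^m(A)\ge\pd(A)-\delta/2$.

\begin{lemma}\label{lem:train}
For every set $A$, except with probability $1/(4n)$ plus a negligible term, all rounds of
Algorithm~\ref{alg:test} are accurate and at least one is stable.
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound over the pairs, a round is inaccurate with
probability at most $2J2^\lambda e^{-4\lambda}\le2^{-\lambda}$, given the past and its probe. So
all rounds are accurate except with negligible probability.

Condition on the past at the start of a round that is not stable. Telescoping over the hybrids
$P^i\times Q_\M^{m-i}$ gives
\[
\E_f\,\E_{s,j}\big[\mathbf 1[(s,j)\notin\M]\,\beta_f(s,j)\big]
=\E_f\big[\E_Pf-\E_{Q_\M}f\big]
=\frac{\pd(A)-Q_\M^m(A)}{m}>\frac{\delta}{2m}=4\zeta .
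\]
Since $\beta_f\le1$, the unmarked pairs with $\beta_f\ge3\zeta$ have expected mass at least
$\zeta$. An accurate round marks all of them, because $\beta_f(s,0)=0$ excludes level $0$. So the
mass of $\M$ grows in expectation by at least $\zeta/2$. The mass never decreases and never
exceeds $1$. Hence the expected number of unstable rounds is at most $2/\zeta$. By Markov's
inequality, all $8n/\zeta$ rounds are unstable with probability at most $1/(4n)$.
\end{proof}

The third lemma is the only step in the proof of Theorem~\ref{thm:main} that uses
pseudorandomness.

\begin{lemma}\label{lem:size}
For every $c$ and all large $\lambda$ the following holds. Let $A$ be decided by a circuit of
size $n^c$, let $\M$ have mass $\rho$, and suppose that $Q_\M^m(A)\ge\delta/2$. Then
\[
\log|A|\ge\Big(1-\rho-\frac1{8J}\Big)mb-m\lambda-\log\frac8\delta .
\]
\end{lemma}

\begin{proof}
Call a level $j$ \emph{open} if $(s,j)$ is unmarked for at least a $\zeta$ fraction of the seeds.
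For an open level, let $Y_j$ be $g(s)$ conditioned on $(s,j)\notin\M$. The dense model theorem
applies to $Y_j$ with $D=1/\zeta$. It gives a $Y_j'$ whose probabilities are at most
$(2/\zeta)2^{-b}\le2^{\lambda-b}$, and which circuits of size $n^c$ distinguish from $Y_j$ with
advantage at most $\delta/(4m)$.

Obtain $Q'$ from $Q_\M$ by drawing $y$ from $Y_j'$ whenever the pair is unmarked and its level
$j$ is open. Call such a block \emph{replaced}. In an unmarked block of $Q_\M$, the pair $(R,v)$
is independent of $y$ given $j$. We may therefore pass from $Q_\M^m$ to $(Q')^m$ one block at a
time, fixing the other blocks and the header by averaging. Each step changes the probability of
$A$ by at most $\delta/(4m)$, so $(Q')^m(A)\ge\delta/4$.

Blocks are replaced independently, each with probability at least $1-\rho-\zeta$. Let
$u=(1-\rho-\frac1{8J})m$. As $\zeta\le1/(16J)$ and $m=J^3$, Hoeffding's inequality shows that
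fewer than $u$ blocks are replaced with probability at most $e^{-J/128}\le\delta/8$. Now
condition on the levels and on a set of at least $u$ replaced blocks. Every sample then has
probability at most $2^{-(b-\lambda)u}$. Hence $\delta/8\le|A|\,2^{-(b-\lambda)u}$, and the claim
follows from $u\le m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Generated samples.} Let $k^*(x)$ be the number of blocks of $x$ whose last $b$ bits lie in
the range of $g$. Whatever the coins are, the algorithm has $k\le k^*(x)$, where malformed blocks
count as unsolved. Summing block by block,
\[
\sum_x2^{-\Lambda(k^*(x))}
\le\Big(2^\ell\cdot2^{-(\ell+\lambda+1)}\big(2^\lambda+2^b\cdot2^{-b}\big)\Big)^m\le1 .
\]
By~\eqref{eq:eval}, $W\le S+1$. If $x$ is accepted and $\Delta(x)\le\kappa$, then
\[
\log p_d(x)=W(x)+\Delta(x)\le S(x)+1+\kappa\le-\Lambda(k)-\kappa\le-\Lambda(k^*(x))-\kappa .
\]
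These samples have total probability at most $2^{-\kappa}$. Since $\kappa\ge n^{1-\epsilon}$,
this proves~\eqref{eq:fake}.

\emph{Real samples.} Let $x\sim\pd$. By symmetry, $S(x)>\tau$ with probability at most $1/(4n)$.
A sample $x'\sim\pd$ satisfies $\pd\{S\ge S(x')\}<\delta$ with probability at most $\delta$.
Hence $\pd(A)<\delta$ with probability at most $4n\delta=1/(4n)$. We discard these two events and
the exceptional event of Lemma~\ref{lem:train}.

Let $\M$ be the marked set at the start of the first stable round, and let $\rho$ be its mass.
Then $Q_\M^m(A)\ge\delta/2$. We also have $|A|\le2^{1-\tau}$. This is trivial if $\tau-1\le-2n$,
and otherwise~\eqref{eq:eval} gives $p_d\ge2^W\ge2^{\tau-1}$ on $A$. The set $A$ is decided by a
circuit of size $|S|+O(n)$, so Lemma~\ref{lem:size} yields
\begin{equation}\label{eq:tau}
\tau\le-\Big(1-\rho-\frac1{8J}\Big)mb+2m\lambda .
\end{equation}

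We now count solved blocks. Fix an outcome of the loop as above; the blocks of $x$ are
independent of it. Since all rounds are accurate, every pair in $\M$ has $\beta_f\ge\zeta$ for
some stored probe $f$. No pair of level $0$ is marked, so
\[
\Pr_{s,j}\big[j=J-1\text{ or }(s,j+1)\in\M\big]=\rho+1/J .
\]
By Lemma~\ref{lem:solve}, the blocks are solved independently, each with probability at least
$\rho+1/J-\zeta$. By Hoeffding's inequality, $k\ge(\rho+\frac7{8J})m$ except with probability
$e^{-J/128}$. Together with~\eqref{eq:tau}, this gives
\[
S(x)\le\tau\le-(m-k)b-\frac{3mb}{4J}+2m\lambda
=-\Lambda(k)-\frac{3mb}{4J}+m(\ell+3\lambda+1).
\]
Here $3mb/(4J)\ge\frac38m\lambda^{a-1}$, whereas
$m(\ell+3\lambda+1)+2\kappa+1=O(m\lambda^{a-2})$ because $a\ge4$. So $x$ is accepted. The
discarded events have total probability at most $3/(4n)$ plus a negligible term, which
proves~\eqref{eq:real}.
\end{proof}

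\subsection{Proof of Corollary~\ref{cor:tv}}

We replace the mean of the log-weights by a quantile. Let $\theta=n^{-c}/2$, and run the weight
sampler $N=\lceil16n/\theta^2\rceil$ times. By the DKW inequality and a union bound over $x$, we
can fix the coins so that, for every $x$, all empirical tail probabilities are within $\theta/4$
of the true ones. Let $U(x)$ be the $\lceil\theta N/2\rceil$-th largest output. Then
\[
\Pr_{q(z|x)}\big[I(x,z)\ge U(x)-1\big]\ge\theta/4-2^{-n}\ge\theta/8 .
\]
Since $\E_{q(z|x)}[2^{I(x,z)}]\le p_d(x)$, the function $W'=U-1-\log(8/\theta)$ satisfies
$W'\le\log p_d$. So $(p_d,W')$ is a model, and it has a polynomial-size evaluator $S$.

Suppose that $p_d(x)>0$ and $TV(q(z|x),p_d(z|x))\le1-2\theta$. Then
\[
2\theta\le\E_{q(z|x)}\Big[\min\Big\{1,\frac{2^{I(x,z)}}{p_d(x)}\Big\}\Big]
\le\theta+\Pr_{q(z|x)}\big[I(x,z)\ge\log(\theta p_d(x))\big].
\]
The fraction of the $N$ outputs that are at least $\log(\theta p_d(x))-1$ is therefore at least
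$3\theta/4-2^{-n}\ge\theta/2$. Thus $U(x)\ge\log(\theta p_d(x))-1$, and
\[
\log p_d(x)-W'(x)\le2\log(1/\theta)+5\le n^{1-\epsilon}.
\]
Theorem~\ref{thm:main}, applied to $(p_d,W')$, gives both claims.\qed

\subsection{Proof of Proposition~\ref{prp:converse}}

Pad the output of $G$ with zeros to a length $n'<2n$ that is a power of two. Apply
distributional inversion, with error at most $1/(16n)$, to $F(i,u)=(i,G(u)_{<i})$. Here $i$ is
uniform in $\{1,\dots,n'\}$ and $u$ denotes the coins of $G$.

Let $p_i(x_{<i})$ be the probability under $\pd$ that $x_i=1$ given the prefix. Invert
$(i,x_{<i})$, run $G$ on the returned coins and read bit $i$. Let $\tilde p_i(x_{<i})$ be the
mean of this bit. For infinitely many $\lambda$,
\[
\sum_{i\le n}\E_{\pd}|\tilde p_i-p_i|\le n'/(16n)\le1/8 .
\]
The average $\hat p_i$ of $16n^2$ independent runs has expected distance at most $1/(8n)$ from
$\tilde p_i$. We can therefore fix the coins so that $\sum_i\E_{\pd}|\hat p_i-p_i|\le1/4$.

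Let $p_d$ be the autoregressive model with conditionals $\hat p_i$, and let $W=\log p_d$. It has a
polynomial-size evaluator and $\Delta=0$. Coupling the two distributions bit by bit gives
$TV(p_d,\pd)\le1/4$. A test that satisfies~\eqref{eq:real} then accepts $x\sim p_d$ with
probability at least $3/4-1/n$, which contradicts~\eqref{eq:fake}.\qed

\subsection{Proof of Proposition~\ref{prp:sharp}}

We combine the duality between pseudoentropy and log-loss~\cite{bsw,vz} with an iteration over
circuit sizes, as in~\cite{super}. Put $\xi=n^{-c}/2$. For $t\ge n$, let $h(t)$ be the largest
entropy of a distribution that no circuit of size $t$ distinguishes from $\pd$ with advantage
above $\xi$. The function $h$ is non-increasing and takes values in $[0,n]$.

\emph{Claim.} There is an integer-valued function $V$, with values in $[-n-1,0]$, such that
$\sum_x2^{V(x)}\le1$ and $\E_{\pd}[-V]\le h(t)+3$. It has a circuit of size $tn^{c'}$, where $c'$
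depends only on $c$.

To prove the claim, let $h_0=h(t)+1$. If $h_0\ge n$, take $V=-n$. Otherwise, consider the compact
convex set of distributions $\mu$ with $H(\mu)\ge h_0$. For each such $\mu$, some circuit $f$ of
size $t$, or its negation, has $\E_{\pd}f-\E_\mu f\ge\xi$. By the minimax theorem, one mixture of
these circuits achieves this for all such $\mu$. By Hoeffding's inequality and a union bound over
$x$, some average $\bar f$ of $O(n/\xi^2)$ circuits is uniformly within $\xi/4$ of the mixture.
Thus $\E_{\pd}\bar f-\E_\mu\bar f\ge\xi/2$ whenever $H(\mu)\ge h_0$.

For $\beta\ge0$, let $\mu_\beta\propto2^{\beta\bar f}$. Then
\[
0\le\E_{\pd}[-\log\mu_\beta]=H(\mu_\beta)-\beta\big(\E_{\pd}\bar f-\E_{\mu_\beta}\bar f\big).
\]
So $H(\mu_\beta)<h_0$ once $\beta>2n/\xi$, while $H(\mu_0)=n>h_0$. By continuity some $\beta$ has
$H(\mu_\beta)=h_0$, and for this $\beta$ we get $\E_{\pd}[-\log\mu_\beta]\le h_0$. Take
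$V=\max\{\lfloor\log\mu_\beta\rfloor,-n\}-1$. It depends only on the number of accepting circuits
in $\bar f$, so a look-up table computes it. This proves the claim.

Now let $t_0=n$ and $t_{i+1}=(n^{c'+2}t_i)^c$. Some $i\le2/\sigma$ satisfies
$h(t_i)-h(t_{i+1})\le\sigma n/2$. Take $V$ from the claim with $t=t_i$, let $\nu\propto2^V$, and
let $\mu$ attain $h(t_{i+1})$. Define
\[
p_d=(1-\xi)\mu+\xi\nu,\qquad W=V-\lceil\log(1/\xi)\rceil .
\]
Since $\nu\ge2^V$, we have $W\le\log p_d$. The model has an evaluator of size
$|S|\le n^{c'+1}t_i\le n^C$, and $(n|S|)^c\le t_{i+1}$. Circuits of size $t_{i+1}$ distinguish
$p_d$ from $\pd$ with advantage at most $2\xi=n^{-c}$. Applying this to the $n+1$ threshold sets
of $V$ gives $\E_{p_d}[-V]\le h(t_i)+5$. By concavity, $H(p_d)\ge h(t_{i+1})-1$. Therefore
\[
\E_{p_d}[\Delta]=\E_{p_d}[-W]-H(p_d)\le\sigma n/2+O(\log n)\le\sigma n .\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:game}}

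Every pair of strategies has $w\le0$. The function $\psi(w)=w-e^{\alpha w}/\alpha$ is increasing
and $1$-Lipschitz on $(-\infty,0]$. If $TV(p_d,\pd)\le2/n$, then every encoder satisfies
\begin{equation}\label{eq:psi}
\big|L_q-\E_{\pd}[\psi(w)]\big|\le2/(\alpha n).
\end{equation}

\paragraph{Part (a)}
Let $\bar p_d$ output $G(z)$, and let $q$ be the posterior. Then $W=\log p_d$ is at least
$\log\pd-1$, and also at least $-n-\log n$. Since $H(\pd)\le m(\ell+\lambda)=o(n)$, both
$\E_{\pd}[w]$ and $\E_{p_d}[w]$ are $-o(1)$. Thus $L_d\ge-o(1)$, and no decoder achieves more
than $0$. By~\eqref{eq:psi}, $L_q\ge\psi(0)-o(1)$, and no encoder achieves more than
$\psi(0)+o(1)$.

\paragraph{Part (b)}
Divide the latent bits into a flag of $t=\lceil\log n\rceil$ bits, a copy field of $n$ bits, and
coins for $G$. Let $\bar p_d$ output the copy field if the flag is zero, and run $G$ otherwise.
Then $TV(p_d,\pd)\le2/n$. The encoder sets the flag to zero and the copy field to $x$. Its KL
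divergence from the prior is $n+t$, so $-1-(t+1)/n\le w\le-1$ everywhere. Against this encoder
every decoder has $w\le-1$, so a decoder deviation gains at most $(1+\gamma)(t+1)/n$.

Consider a polynomial-size encoder deviation, with ELBO $W'=nw'$. Let $u_0(x)$ be the probability
that it selects a zero flag and copies $x$. Let $u_1(x)$ be the probability that it selects a
nonzero flag and coins on which $G$ outputs $x$. In all other cases $p_d(x|z)\le2^{-n}$. The
first event has prior probability at most $2^{-n}$, so by data processing the KL divergence from
the prior is at least $u_0n-1$. Hence
\[
W'\le-(1-u_0-u_1)n-(u_0n-1)=-(1-u_1)n+1 .
\]
The mean $\E_{\pd}[u_1]$ is negligible. Indeed, a sample has a block of level $0$ except with
probability $(1-1/J)^m$, and a challenge $g(s)$ can be planted in the first such block. Coins
that generate the sample contain a preimage of the challenge. But $g$ is one-way, since it is
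pseudorandom and $b\ge2\lambda$.

Finally, $\psi(w')\le\psi(-1)+u_1+1/n$, while the original encoder has
$\psi(w)\ge\psi(-1)-(t+1)/n$. By~\eqref{eq:psi}, the deviation gains $O(\log n/n)$.

\paragraph{Part (c)}
We may assume that $\eta\le1$. Let $K=3+1/\alpha$. We use three polynomial-size deviations.

First, the encoder can output the prior. Because of the decoder noise, this gives $w\ge-2$
everywhere, and a payoff of at least $-2-1/\alpha$. At the equilibrium we therefore have
$\E_{\pd}[w]\ge L_q\ge-K$. So a maximizer $x_0$ of $w$ satisfies $w(x_0)\ge-K$.

Second, the decoder can replace $\bar p_d(x|z)$ by its even mixture with the point mass at $x_0$.
The new conditionals are ratios of prefix probabilities, so they have polynomial-size circuits.
No probability $p_d(x|z)$ falls by more than a factor of two, so $w$ falls by at most $1/n$ at
each point. Write $\bar p_d$ also for the marginal of the original decoder without noise. The
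gain is at least
\[
\frac\gamma2\Big(1-\frac1n\Big)\E_{\bar p_d}\big[w(x_0)-w\big]-\frac{1+\gamma}n ,
\]
and it is at most $\eta$. The integrand is non-negative, and it exceeds $1$ where $w<-K-1$. By
Markov's inequality,
\begin{equation}\label{eq:low}
p_d\{w<-K-1\}\le\frac4\gamma\Big(\eta+\frac{1+\gamma}n\Big)+\frac1n .
\end{equation}

Third, the encoder can run the discriminator. The log-weights of the equilibrium pair are bounded
by a polynomial, and a polynomial-size circuit samples them with exponentially small error. So
the ELBO has a polynomial-size evaluator, and both Theorem~\ref{thm:main} and
Corollary~\ref{cor:tv} (with some $c\ge1$) apply. Fix the coins of the two resulting tests so
that each accepts real data with probability at least $1-1/n$. Let $F$ be the set of samples that
either test rejects. It has a polynomial-size circuit, and $\pd(F)\le2/n$.

Let the encoder behave as before, except that on $F$ it also sets to zero $n$ latent bits that
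neither player uses. This lowers $w$ by exactly $1$ on $F$ and changes nothing elsewhere. The
gain is
\[
-\pd(F)+\frac{1-e^{-\alpha}}\alpha\,\E_{p_d}\big[e^{\alpha w}\mathbf 1_F\big]\le\eta .
\]
It follows that
\[
p_d\big(F\cap\{w\ge-K-1\}\big)
\le\frac{\alpha e^{\alpha(K+1)}}{1-e^{-\alpha}}\Big(\eta+\frac2n\Big).
\]
Together with~\eqref{eq:low}, this gives $p_d(F)\le C'(\eta+1/n)$ for a constant
$C'=C'(\alpha,\gamma)$. Outside $F$ both tests accept. By Theorem~\ref{thm:main} and
Corollary~\ref{cor:tv}, the samples outside $F$ that have $\Delta(x)\le n^{1-\epsilon}$ or
$TV(q(z|x),p_d(z|x))\le1-1/n$ have probability at most $2\cdot2^{-n^{1-\epsilon}}\le1/n$ under
$p_d$. The claim follows with $C=C'+1$.\qed

\end{document}
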